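# Optimal Information Design for Two Equally Informed Senders with Unrestricted Messages Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two senders observe the same garbled signal about a state, and each sends one cheap talk message to a receiver. We show that, if the number of messages is not bounded in advance, no algorithm can decide whether some garbling improves on full information in the best equilibrium, either for a designated sender or for the receiver. This holds for fixed (large) sets of states and actions and a fixed prior. It also holds with a constant gap, so the optimal utility cannot be approximated within some fixed additive error. The number of signals that a near-optimal garbling needs has no computable bound, and in some finite games it is infinite. With one sender, or with three or more, the optimal utility is computable.

## 1 Introduction

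A director must decide whether to approve a project, and he consults the heads of two divisions. The project is good (**G**) or bad (**B**), and it favors division 1 or division 2. The four states are equally likely. Rejection gives everyone 0, and approval gives the following utilities.

| State | Head 1 | Head 2 | Director |
|---|---|---|---|
| **G1** | 2 | −1 | 1 |
| **G2** | −1 | 2 | 1 |
| **B1** | 2 | −1 | −3 |
| **B2** | −1 | 2 | −3 |

Suppose that both heads know the state. Whatever rule the director follows, they play the same strictly competitive game in **G1** and in **B1**, so the project is approved with the same probability in both states. The same is true of **G2** and **B2**. Hence the director never approves in equilibrium.

Now suppose that the heads learn only whether the project is good. There is an equilibrium in which both report this truthfully and the director approves when both say "good". It gives $1/4$ to each head and $1/2$ to the director. Filtering the senders' information has helped everyone.

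Arieli, Geffner and Tennenholtz [1] ask how to compute the best such filter. For two actions, they give efficient algorithms for one sender, and for the receiver's problem with two senders. They leave open larger action sets, and the best filter for one of several senders.

We show that, with two senders, general finite action sets and no bound on the number of messages, there is no algorithm at all. This holds for the sender's problem and for the receiver's. No algorithm can even distinguish games in which every filter is useless to both of these players from games in which a finite filter raises both of their utilities by a constant. The states, actions and prior are fixed, and the interaction has a single round. The number of actions is large, so the result does not cover the sender's problem with two actions.

With one sender, or with three or more, the senders never need to know more than the receiver eventually learns. With two senders they may need to know much more. In our games, the posterior attached to a signal $x$ stores a number $z_x$ that encodes the memory of a machine. Suppose that sender 1 speaks as she would on signal $x$, and sender 2 as she would on signal $y$. The incentive constraints force a certain probability in the receiver's response to equal $1/(2-z_xz_y)$. This kernel is positive definite, which forces the numbers stored in different signals to match like consecutive steps of a computation. A useful filter must therefore contain the entire run of the machine.

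### 1.1 Related Literature

Cheap talk goes back to Crawford and Sobel [6]. Krishna and Morgan [10] and Battaglini [4] study two equally informed senders. Fischer and Stocken [7] and Ivanov [8] showed that a less informed sender may communicate more. Lyu and Suen [11] compute the optimal experiment for one sender and two states, and observe that one sender never needs more signals than there are states. If the sender can commit, the problem becomes Bayesian persuasion [9].

The closest algorithmic work is [1], together with [2], which optimizes over mediated equilibria with two senders and two actions. Babichenko, Talgam-Cohen, Xu and Zabarnyi [3] consider one fully informed sender. They prove that her best equilibrium is NP-hard to approximate, and that it can be found in polynomial time when the number of states is constant. We know of no earlier undecidability result for the design of filters.

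Bester and Strausz [5] showed that a principal who faces two agents and cannot commit may need more messages than there are types. There the agents' information is given, whereas our lower bounds must hold against every choice of common information. Simulating counter machines by equilibria is a known technique for games of infinite duration, as in Ummels and Wojtczak [15]. Encoding counters by powers of primes is due to Minsky [12].

Section 2 gives the definitions and Section 3 states the results. Sections 4, 5 and 6 contain the proofs, and Section 7 concludes.

## 2 Basic Definitions

### 2.1 Filtered Information Aggregation Games

We use the model of [1]. An *information aggregation game* $\Gamma$ has a set of senders, a receiver $r$, finite sets $A$ of actions and $\Omega$ of states, a full-support prior $p$, and utilities $u_t(\omega,a)$ for each player $t$. Functions of the state are extended linearly to distributions. We do not bound the number of messages, so the message set is $M=\{0,1\}^*$.

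A *filter* is a map $X:\Omega\to\Delta(\{0,1\}^*)$. The game $\Gamma(X)$ has three phases.

- **Phase 1:** A state $\omega\sim p$ and a signal $x\sim X(\omega)$ are drawn. Every sender observes $x$.
- **Phase 2:** The senders simultaneously send one message each.
- **Phase 3:** The receiver sees the messages and chooses an action.

We ignore signals of probability zero, and write $\mu_x$ for the posterior given $x$.

With two senders, we call the messages of sender 1 *rows* and those of sender 2 *columns*. On signal $x$ they are drawn independently from distributions $P_x$ and $Q_x$. The receiver answers a pair $(i,j)$ with a lottery $g(i,j)\in\Delta(A)$.

A signal $x$ *produces* $(i,j)$ if $P_x(i)Q_x(j)>0$, and a pair *occurs* if some signal produces it. The receiver's posterior $\nu_{ij}$ at such a pair is an average, with positive weights, of the posteriors of the signals that produce it. In particular,

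$$x\text{ produces }(i,j)\ \Longrightarrow\ \operatorname{supp}\mu_x\subseteq\operatorname{supp}\nu_{ij}. \tag{1}$$

In a Nash equilibrium, each sender best responds at every signal, and the receiver best responds at every pair that occurs.

### 2.2 Optimal Designs

A *design* is a filter $X$ together with a Nash equilibrium of $\Gamma(X)$. It is *finite* if it uses finitely many signals and messages. An equilibrium over a finite message set extends to $M$ by treating every new message as a copy of an old one.

Let $V_t$ be the supremum of player $t$'s expected utility over all designs. Let $V_t^0$ be the supremum over equilibria of the unfiltered game, in which the signal is the state.

### 2.3 Counter Machines

A *two-counter machine* has two nonnegative integer counters, which we name $2$ and $3$, and finitely many lines. The lines *accept* and *reject* halt. Every other line $q$ has one of two forms:

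- increment counter $d$ and go to $q'$;
- if counter $d$ is zero, go to $q'$, and otherwise decrement it and go to $q''$.

On input $n$, the machine starts at a line $q_0$ with $n$ in counter 2 and $0$ in counter 3. We consider only inputs $n\ge2$. Let $T(n)\le\infty$ be the number of distinct configurations in the run.

We use one classical fact: *there is a two-counter machine $U$ such that no decidable set contains every input that $U$ accepts and no input that $U$ rejects.* It follows by applying Minsky's simulation [12, Chapter 14] to a pair of recursively enumerable, recursively inseparable sets [13]. Throughout, an algorithm must halt on every input.

## 3 Main Results

**Theorem 1.** *There are finite sets $\Omega$ and $A$, a rational prior $p$, and rationals $w_1,w_r$ and $c>0$ with the following property. Let $\mathcal G$ be the class of two-sender games with these states, actions and prior, and with rational utilities in $[0,1]$. No algorithm distinguishes the games in $\mathcal G$ that satisfy (a) from those that satisfy (b).*

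*(a) $V_t=V_t^0=w_t$ for both $t\in\{1,r\}$.*

*(b) $V_t^0=w_t$ for both $t\in\{1,r\}$, and some finite design gives each $t\in\{1,r\}$ at least $w_t+c$.*

*The same holds if $V_t$ and $V_t^0$ are defined using finite designs only.*

In particular, no algorithm approximates $V_1$ or $V_r$ within $c/3$ on $\mathcal G$, and none approximates the gain $V_t-V_t^0$ within any multiplicative factor.

The next result concerns the filters themselves. Call a design *near-optimal* for $t$ if it gives $t$ more than $V_t-c$.

**Theorem 2.** *Let $t\in\{1,r\}$.*

*(a) For every computable function $f$, there is a game in $\mathcal G$, of some description length $N$, that has a finite optimal design for $t$, but in which every near-optimal design uses more than $f(N)$ signals and more than $f(N)$ messages of each sender.*

*(b) No algorithm, given a game in $\mathcal G$, outputs as a table the filter of a finite near-optimal design whenever such a design exists.*

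*(c) There is a two-sender game with finitely many states and actions in which $V_t$ is attained, but every design with finitely many signals, or with finitely many messages of some sender, gives $t$ at most $V_t^0<V_t$.*

For comparison, we record what standard arguments give in the neighboring cases.

**Proposition 1.** *Consider games with rational data, and let $t$ be any player. With three or more senders, an optimal design for $t$ can be computed in polynomial time. With one sender, or with two senders and a finite message set given in the input, it is decidable whether $V_t$ exceeds a given rational.*

## 4 Proof of Theorem 1

Fix a two-counter machine and an input $n\ge2$. We first describe the run by rules that act on one real number, and then turn the rules into a game.

### 4.1 From Machines to Rules

The *symbols* are the lines of the machine and the three nonempty sets $D\subseteq\{2,3\}$. A *fact* is a symbol together with a number in $[0,1]$. The configuration with line $q$ and counter values $n_2,n_3$ is coded by the fact $(q,2^{-n_2}3^{-n_3})$.

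A *rule* $\rho$ has a parameter $z$ in a closed interval $I_\rho$, at most one premise, and at most two conclusions. An *instance* is a rule with a value of its parameter. In the following list, $\bar d$ is the counter other than $d$.

| Rule | Premise | Conclusions | $I_\rho$ |
|---|---|---|---|
| start | none | $(q_0,z)$ | $\{2^{-n}\}$ |
| $q$ increments $d$ | $(q,z)$ | $(q',z/d)$ | $[0,1]$ |
| $q$ finds $d$ zero | $(q,z)$ | $(q',z)$ and $(\{\bar d\},z)$ | $[0,1]$ |
| $q$ decrements $d$ | $(q,z)$ | $(q'',dz)$ and $(\{2,3\},dz)$ | $[0,1/d]$ |
| check, for $d\in D$ | $(D,z)$ | $(D,dz)$ | $[0,1/d]$ |
| end of check | $(D,z)$ | none | $\{1\}$ |
| accept | $(\text{accept},z)$ | none | $[0,1]$ |

We need the facts of each rule to have distinct symbols. We therefore make an even and an odd copy of each symbol, and call these copies *ports*. Every rule except start is replaced by two rules, each with its premise in one parity and its conclusions in the other. The conclusion of start is even. From now on, facts use ports, which we number $1,\dots,m$.

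A *derivation* is a rooted tree of instances. Its root is the start rule, and each node has one child for each of its conclusions, with that conclusion as the child's premise.

A set $F$ of facts is *closed* if it contains the conclusion of start, and every fact in $F$ is the premise of an instance whose conclusions all lie in $F$.

**Lemma 1.** *If the machine does not reject $n$, then a derivation exists, and a finite one exists if the machine accepts $n$. If a closed set $F$ exists, then the machine does not reject $n$, and $|F|\ge T(n)$.*

*Proof.* For the first claim, follow the run. In every fact $(D,z)$ that arises, $1/z$ is a product of primes in $D$. Finitely many checks therefore lead from it to $(D,1)$.

Now let $F$ be closed and let $(D,z)\in F$ with $z>0$, in either parity. Each check at least doubles the number, which cannot exceed 1. So a finite sequence of checks leads to $(D,1)$, and $1/z$ is a product of primes in $D$.

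Suppose that $F$ contains the code of a configuration. By unique factorization, the instance that closedness provides for this fact can be a zero rule only if the counter is zero, and a decrement rule only if it is positive. By induction, $F$ contains a code of every configuration in the run. No rule has reject in its premise. ∎

### 4.2 Construction of the Game

**Labels.** There are *plain* labels $0,1,\dots,m$, *test* labels $0^*,\dots,m^*$, and an *idle* label $\circ$. For a plain label $h$ and any label $l$, put

$$b(h^*,l)=\mathbf 1[l=h]-\mathbf 1[l=h+1],$$

where $h+1$ is taken modulo $m+1$. Put $b(k,l)=0$ if $k$ is not a test label. Note that $\sum_h b(h^*,l)=0$ for every $l$.

**States.** There are three kinds of states.

- The *void* state $\bot$.
- The set $K$ of *markers*. These are the pairs $(k,l)$ of plain labels, which we call plain markers, together with the pairs $(h^*,h^*)$ and the pair $(\circ,\circ)$.
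- The set $W$ of *working* states. For each rule $\rho$, it contains the set $W_\rho$ of pairs $(\rho,z)$ in which $z$ is an endpoint of $I_\rho$. The only state of the start rule is denoted $\omega_0$.

Let $\lambda=1/\big(25|W|(1+|K|)\big)$. The prior gives $24/25$ to $\bot$, $\lambda$ to each working state, and $|W|\lambda\ge2\lambda$ to each marker.

For a rule $\rho$ and a port $e$, let $a_{\rho,e}$ be $-1$ if $e$ is the port of the premise, $1/4$ if it is the port of a conclusion, and $0$ otherwise. Let $z_{\rho,e}(z)\in[0,1]$ be the number in the corresponding fact, or $0$ if there is no such fact. Define

$$\alpha_e(\rho,z)=a_{\rho,e},\qquad \beta_e(\rho,z)=a_{\rho,e}\,z_{\rho,e}(z),$$

and let $\alpha_e,\beta_e$ vanish outside $W$.

A distribution $\mu$ on $W_\rho$ *encodes* the instance of $\rho$ whose parameter is the mean $z$ of the endpoints under $\mu$. Since $z_{\rho,e}$ is linear, $\alpha_e(\mu)=a_{\rho,e}$ and $\beta_e(\mu)=a_{\rho,e}z_{\rho,e}(z)$.

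**Actions and the receiver's utility.** There are three kinds of actions.

1. *Labelled actions.* Each carries a pair of labels. For each port $e$, there are four actions $(e,e,\xi,\eta)$ with $\xi,\eta\in\{0,1\}$. For each rule $\rho$, there is an action $(0,0,\rho)$. For every other pair of labels, there is one action $(k,l)$.

   A labelled action gives the receiver $0$ in the states that it *allows*, and $-2$ elsewhere. It allows the marker equal to its pair of labels, if there is one. It also allows $W_\rho$ if it is $(0,0,\rho)$, all of $W$ if it has any other pair of plain labels, and $W\setminus\{\omega_0\}$ if it is $(\circ,\circ)$. It allows nothing else.

2. *Audits.* Each gives the receiver $-1$ in $\bot$. The *null audit* gives $0$ elsewhere. The *mass audit* gives $1$ on $W$ and $-1$ on $K$. For each port $e$ and each $\varphi\in\{\pm\alpha_e,\pm\beta_e\}$, a *port audit* gives $\varphi$ on $W$, $0$ on the marker $(e,e)$, and $-1$ on the other markers.

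3. Two *exits*, called *quit* and *bonus*. Both give the receiver $0$ in $\bot$. Elsewhere, quit gives $-1$ and bonus gives $-2$.

**The senders' utilities.** The pairs $(u_1,u_2)$ are as follows.

| State | Action labelled $(k,l)$ | Audit | Quit | Bonus |
|---|---|---|---|---|
| $\bot$ | $(0,12)$ | $(0,12)$ | $(0,0)$ | $(1,0)$ |
| marker $(k_0,l_0)$ | $(4\cdot\mathbf 1[l\ne l_0],\ 4\cdot\mathbf 1[k\ne k_0])$ | $(-1,4)$ | $(0,4)$ | $(0,4)$ |
| $\omega\in W$ | see below | $(-1,4)$ | $(0,4)$ | $(0,4)$ |

In a working state $\omega$, the action $(e,e,\xi,\eta)$ gives

$$u_1=\alpha_e(\omega)\,\eta-\beta_e(\omega)\,\xi,\qquad u_2=\alpha_e(\omega)(2\xi-1)-\beta_e(\omega)\,\eta. \tag{2}$$

Every other action labelled $(k,l)$ gives $u_1=b(k,l)$ and $u_2=b(l,k)$.

Outside $\bot$ we have $u_1\ge-1$ and $-2\le u_2\le4$. All utilities lie in $[-2,12]$. The input $n$ affects only the utilities in state $\omega_0$.

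Informally, the void state lets sender 1 secure utility 0, which rules out audits. The markers attach labels to messages. A test label lets one sender bet on the other's label, which forces the labels to be uniformly random. The label $0$ prevents the filter from mixing rules, and the idle label absorbs unused probability. The computation is enforced by (2).

**Lemma 2.** *Let $\nu$ be a belief of the receiver.*

*(a) A labelled action is a best response if and only if it allows every state in $\operatorname{supp}\nu$, we have $\nu(W)\le1/2$, and, in case its labels are $(e,e)$ for a port $e$, we have $\alpha_e(\nu)=\beta_e(\nu)=0$. Its pair of labels is then the only marker in $\operatorname{supp}\nu$ and has probability at least $1/2$, and both senders get expected utility $0$.*

*(b) If an audit is a best response, then $\nu(\bot)\le2/3$.*

*(c) If quit is a best response, then $\nu(\bot)\ge1/2$ and $\nu(\bot)\ge2\nu(W)$. Bonus is a best response if and only if $\nu(\bot)=1$.*

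*Proof.* (a) Let $\theta$ be the probability of the states that the action does not allow, so that $\theta\ge\nu(\bot)$. If the action is a best response, comparison with the null audit gives $-2\theta\ge-\nu(\bot)$. Hence $\theta=0$ and the action gives $0$. The mass audit and the port audits then give the other two conditions.

Conversely, under these conditions the action gives $0$. A port audit gives $0$ if its marker is the one in the support, and at most $\nu(W)-\nu(K)\le0$ otherwise. No other action gives more than $0$. The last sentence of (a) follows from the definitions.

(b) An audit gives at most $1-2\nu(\bot)$, while quit gives $\nu(\bot)-1$.

(c) Compare quit with the null audit and the mass audit, and compare bonus with quit. In $\bot$, no action gives more than $0$. ∎

### 4.3 Two Equilibria

Both equilibria use the following conventions. Every message has a label. There is a special message *out*, whose label is $\circ$. If the row is *out*, the receiver plays bonus when the column is also *out*, and quit otherwise. If the row is not *out*, he plays a labelled action that carries the labels of the two messages. Messages that we do not mention are treated as the message $\circ$.

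Under these conventions, sender 2 is indifferent whenever the row is *out*. Moreover, a sender gets $0$ from every message in each of two situations:

- she is sure of a marker, and her opponent sends a message, other than *out*, with the label that this marker specifies for that opponent;
- her posterior is supported on $W\cup\{(\circ,\circ)\}$, and her opponent sends $\circ$.

**Lemma 3.** *The unfiltered game has a finite equilibrium that gives $24/25-2\lambda$ to sender 1 and $-\lambda$ to the receiver.*

*Proof.* The messages are the labels and *out*. In marker $(k,l)$ the senders send $(k,l)$. In $W\setminus\{\omega_0\}$ they send $(\circ,\circ)$, and in $\omega_0$ they send $(\textit{out},\circ)$. In $\bot$, sender 1 sends *out*, and sender 2 sends $\circ$ with probability $2\lambda/p(\bot)$ and *out* otherwise.

In $\bot$, only *out* gives sender 1 positive utility. The observations above cover all other incentives of the senders.

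At $(\textit{out},\circ)$, the posterior gives $2/3$ to $\bot$ and $1/3$ to $\omega_0$. Quit gives the receiver $-1/3$, and no action gives more. At all other occurring pairs he best responds by Lemma 2. The stated utilities follow. ∎

**Lemma 4.** *If a derivation exists, then some design gives $24/25$ to sender 1 and $0$ to the receiver. This design is finite if the derivation is finite.*

*Proof.* We specify the filter by the probabilities and posteriors of its signals.

Each node $x$ of depth $d$ is a signal of probability $\lambda4^{-d}$, whose posterior encodes the instance at $x$. The root uses all the probability of $\omega_0$. The other nodes have total probability at most $\lambda\sum_{d\ge1}2^d4^{-d}=\lambda$, so no working state is overused.

On a node with instance $(\rho,z)$, the senders draw independent uniform plain labels. For label $0$, a sender sends the message $(0,\rho)$. For a port $e$, she sends $(e,z_{\rho,e}(z))$.

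Let $\pi_{ij}$ be the probability that the signal is a node and the messages are $(i,j)$. Divide the probability of each plain marker $(k,l)$ among the pairs with labels $(k,l)$, in proportion to $\pi_{ij}$. Each positive share is a separate signal, on which the senders send that pair. The share is at least $\pi_{ij}$, because $\sum\pi_{ij}\le2\lambda$.

The remaining probability of $W$ and the marker $(\circ,\circ)$ together form one signal, on which both senders send $\circ$. Each marker $(h^*,h^*)$ is revealed, and both send $h^*$. The state $\bot$ is revealed, and both send *out*.

After row $(0,\rho)$ and a column with label $0$, the receiver plays $(0,0,\rho)$. After row $(e,z)$ and column $(e,z')$, he draws the bits $\xi,\eta$ with means

$$\bar\xi=\frac1{2-zz'},\qquad \bar\eta=\frac{z'}{2-zz'}.$$

These lie in $[0,1]$ and satisfy $\bar\eta-z'\bar\xi=0$ and $2\bar\xi-1-z\bar\eta=0$.

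*The senders.* By (2) and these two identities, on a node each sender gets $0$ from every message whose label is a port. She also gets $0$ from every test label, since her opponent's label is uniform, and from every other message. In $\bot$, sender 1 gets her maximum. The remaining cases were covered before Lemma 3.

*The receiver.* We check the conditions of Lemma 2. Those on the support and on $\nu(W)$ hold by construction. An occurring pair with labels $(e,e)$, for a port $e$, has the form $((e,z),(e,z))$. At this pair, $\alpha_e(\nu)$ is proportional to

$$\tfrac14\sum_{x\text{ has conclusion }(e,z)}\Pr[x]\;-\sum_{x\text{ has premise }(e,z)}\Pr[x].$$

This is $0$, because every child has a quarter of its parent's probability. Finally, $\beta_e(\nu)=z\,\alpha_e(\nu)=0$. ∎

### 4.4 Proof of Correctness

We now show that every design that improves on Lemma 3 contains the run of the machine.

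**Proposition 2.** *Every design gives at most $24/25$ to sender 1 and at most $0$ to the receiver. Suppose that a design gives more than $24/25-2\lambda$ to sender 1, or more than $-\lambda$ to the receiver. Then there is a closed set $F$ in which every fact is the premise of an instance encoded by the posterior of some signal. Moreover, each sender uses at least $|F|$ messages.*

Fix any design. Call $i$ an *exit row* if $g(i,j)$ is supported on exits for every $j\in M$.

**Lemma 5.** *Audits are played with probability zero. An exit row exists, and every occurring pair at which an exit is played lies in an exit row.*

*Proof.* Let $\delta=\Pr[\text{audit},\ \omega\ne\bot]$. By Lemma 2(b), $\Pr[\text{audit}]\le3\delta$.

Call a signal $x$ *heavy* if $\mu_x(\bot)\ge1/2$. By (1) and Lemma 2(a), only audits and exits are played after a heavy signal. At such a signal, sender 2 is indifferent between the two exits. She prefers every other action to them by at most $12$ and by at least $12\mu_x(\bot)-6(1-\mu_x(\bot))\ge3$. Her incentive constraint therefore gives

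$$\Pr_{i\sim P_x,\ a\sim g(i,j)}[a\text{ is not an exit}]\le4\Pr[\text{audit}\mid x]\qquad\text{for all }j\in M. \tag{3}$$

The signals that are not heavy have total probability at most $2/25$. So some heavy signal $x$ has $\Pr[\text{audit}\mid x]\le6\delta$.

Let $E$ be the event that the realized signal $y$ has $\mu_y(\bot)<1$. It contains the event $\omega\ne\bot$. On $E$, bonus is never played, by (1) and Lemma 2(c). Labelled actions are played only on $E$, and they contribute $0$ to sender 1's expected utility. Hence $\mathbb E[u_1\mathbf 1_E]=-\delta$.

Suppose that on $E$ she draws her row from $P_x$ instead. By (3), whatever the column, the action fails to be an exit with probability at most $24\delta$. Her utility is negative only if this happens and $\omega\ne\bot$, and it is never below $-1$. Her incentive constraint thus gives

$$-\delta\ge-\tfrac{24}{25}\,\delta,$$

so $\delta=0$.

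Now (3) shows that every row used on a heavy signal is an exit row. If an exit is played at an occurring pair $(i,j)$, then $\nu_{ij}(\bot)\ge1/2$, so some heavy signal produces this pair. ∎

By Lemmas 2 and 5, the receiver gets $-\Pr[\text{quit},\ \omega\ne\bot]$, and sender 1 gets

$$\Pr[\text{bonus}]=\tfrac{24}{25}-\Pr[\text{quit},\ \omega=\bot].$$

This proves the first sentence of Proposition 2. From now on, assume the hypothesis of its second sentence.

Call the play *active* if the row is not an exit row. We claim that $\omega_0$ and each marker $(h^*,h^*)$ appear in active play with positive probability. Otherwise, one of these states always leads to quit, and the receiver gets at most $-\lambda$. Lemma 2(c) also gives

$$\Pr[\text{quit},\ \omega=\bot]\ge\max\{\Pr[\text{quit},\ \omega\ne\bot],\ 2\Pr[\text{quit},\ \omega\in W]\}\ge2\lambda,$$

so sender 1 gets at most $24/25-2\lambda$. This contradicts the hypothesis.

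**For the rest of this subsection we condition on active play.** This reweights the signals and conditions each $P_x$ on the rows that are not exit rows. It changes neither $\mu_x$, nor $Q_x$, nor the posteriors at the pairs that still occur.

Both senders still best respond, among all messages in $M$. For sender 1 this is immediate. For sender 2 it holds because her utility against an exit row does not depend on her message.

Only labelled actions are now played, so $\bot$ has probability zero. By Lemma 2(a), the posterior at each occurring pair contains exactly one marker, which we call the *marker of the pair*. Call the pair *plain* if its marker is plain. A row or column is *plain* if it belongs to a plain pair, and a signal is *plain* if it produces one. A *working signal* is a plain signal $x$ with $\mu_x(W)>0$.

**Lemma 6.** *The plain rows and columns can be given plain labels so that the following hold.*

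*(a) For every plain row $i$ and plain column $j$, whether or not $(i,j)$ occurs, $g(i,j)$ is supported on labelled actions that carry the labels of $i$ and $j$.*

*(b) A plain signal produces only plain pairs, and both senders have expected utility $0$ on it.*

*(c) The posterior of a working signal is supported on a single set $W_\rho$. On such a signal, each sender's label is uniform on $\{0,\dots,m\}$.*

*Proof.* **Step 1: Sender 1 gets $0$ on every signal.** An exit row guarantees her $0$ on every signal. By Lemma 2(a), her average utility is $0$.

**Step 2: Rows that enforce a label.** Say that row $i$ *enforces* $k$ if, for every $j\in M$, the lottery $g(i,j)$ is supported on labelled actions with first label $k$.

Suppose that a signal is sure of a marker $(k,l)$. By (1) and Lemma 2(a), the action played has labels $(k,l)$, so sender 2 gets $0$. She gets $4$ from every action other than a labelled action with first label $k$. Hence every row used on this signal enforces $k$.

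Each marker $(h^*,h^*)$ has positive probability under some signal. The action $(h^*,h^*)$ allows no other state, so by (1) this signal is sure of the marker. Fix a pair $(i_h,j_h)$ that it produces. Then $i_h$ enforces $h^*$.

**Step 3: Labels of columns.** Let $(i,j)$ be an occurring pair with marker $(k,l)$ and posterior $\nu$. We have $\nu(k,l)\ge1/2$, $\nu(W)\le1/2$ and $|b|\le1$. So for every label $l'$,

$$u_1\big(\nu,(h^*,l')\big)=4\nu(k,l)\mathbf 1[l'\ne l]+\nu(W)\,b(h^*,l')\ \ge\ \mathbf 1[l'\ne l]+\nu(W)\,b(h^*,l).$$

Consider the deviation in which sender 1 always sends $i_h$, and add its expected utilities over $h=0,\dots,m$. The terms $b(h^*,l)$ cancel. The sum is therefore at least the sum, over $h$, of the probabilities that $g(i_h,j)$ has a second label different from $l$.

By Step 1, each of these deviations gives at most $0$ on every signal. Hence each gives exactly $0$ on every signal, and $g(i_h,j)$ always has second label $l$. In particular, $l$ depends only on $j$, and we call it the label of $j$.

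Write $Q_x[h]$ for the probability of column label $h$ on signal $x$. The utility of sending $i_h$ on $x$ is now

$$\mu_x(W)\big(Q_x[h]-Q_x[h+1]\big)=0. \tag{4}$$

**Step 4: Labels of rows.** Suppose that $\mu_x$ gives positive probability to a plain marker $(k,l)$. By (1), every pair that $x$ produces has this marker. So $\mu_x$ contains no other marker, and $Q_x[l]=1$. By (4), $\mu_x(W)=0$. Thus $x$ is sure of $(k,l)$.

Every plain pair is produced by such a signal. By Step 2, its row enforces the first label of its marker, and we call this the label of the row.

A plain signal uses a column with a plain label. Every occurring pair in that column is plain, so all the rows that the signal uses enforce plain labels. Hence it produces only plain pairs. It follows that a plain signal is either sure of a plain marker or supported on $W$.

Let $i$ be a plain row, and let $j$ be a plain column or one of the columns $j_h$. Some signal that is sure of a marker uses $j$. If sender 1 sends $i$ on that signal, the action is labelled. She gets $4$ if its second label differs from that of the marker, and $0$ otherwise. By Step 1, $g(i,j)$ must carry the labels of $i$ and $j$. This proves (a), and also covers the columns $j_h$.

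**Step 5: Sender 2.** Write $P_x[h]$ for the probability of row label $h$ on a plain signal $x$. By Step 4, sending $j_h$ on $x$ gives sender 2

$$\mu_x(W)\big(P_x[h]-P_x[h+1]\big). \tag{5}$$

These quantities sum to zero over $h$, so she gets at least $0$ on every plain signal. The plain signals account for exactly the plain pairs, on which her average utility is $0$. She therefore gets exactly $0$ on every plain signal, which completes (b). It follows that all the quantities (5) vanish.

By (4) and (5), both labels are uniform on a working signal. Such a signal thus produces a pair with marker $(0,0)$. By (1) and Lemma 2(a), its posterior is supported on a single $W_\rho$. ∎

Every working signal now encodes an instance. Fix a port $e$. For a working signal $x$ that encodes $(\rho,z)$, write

$$a_x=a_{\rho,e},\qquad z_x=z_{\rho,e}(z),\qquad \gamma_x=\Pr[x]\,a_x.$$

The next lemma is the central step. Sums over signals in it range over the working signals, and all sums converge absolutely.

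**Lemma 7.** *For every $z\in[0,1]$,*

$$\sum_{x:\ z_x=z}\gamma_x=0.$$

*Moreover, each sender has at least as many plain messages with label $e$ as there are distinct values $z_x$ with $a_x\ne0$.*

*Proof.* Let $P_x^e$ and $Q_x^e$ be the distributions $P_x$ and $Q_x$ conditioned on label $e$. Below, $i$ and $j$ range over the plain rows and columns with this label.

At every occurring pair $(i,j)$, Lemma 2(a) gives $\alpha_e(\nu_{ij})=\beta_e(\nu_{ij})=0$. Multiply by the probability of the pair and use Lemma 6(c). This gives

$$\sum_x\gamma_xP_x^e(i)Q_x^e(j)=0,\qquad \sum_x\gamma_xz_xP_x^e(i)Q_x^e(j)=0.$$

These equations hold trivially if the pair does not occur. Summing over $i$, or over $j$, we get

$$\sum_y\gamma_yQ_y^e=\sum_y\gamma_yz_yQ_y^e=0,\qquad \sum_x\gamma_xP_x^e=\sum_x\gamma_xz_xP_x^e=0. \tag{6}$$

By Lemma 6(a), each $g(i,j)$ is a lottery over actions $(e,e,\xi,\eta)$. Let $\xi_{ij}$ and $\eta_{ij}$ be the means of the two bits. If sender 1 sends $i$ on a working signal $y$, she gets

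$$\frac{a_y}{m+1}\sum_jQ_y^e(j)\,(\eta_{ij}-z_y\xi_{ij}). \tag{7}$$

By Lemma 6(b), this is at most $0$. By (6), its sum over $y$ with weights $\Pr[y]$ is $0$. Hence (7) vanishes for every $i$ and $y$. The same argument for sender 2 gives, for every $j$ and $x$,

$$\frac{a_x}{m+1}\sum_iP_x^e(i)\,(2\xi_{ij}-1-z_x\eta_{ij})=0. \tag{8}$$

Now let the senders speak according to possibly different signals, and define

$$S(x,y)=\sum_{i,j}P_x^e(i)\,\xi_{ij}\,Q_y^e(j),\qquad R(x,y)=\sum_{i,j}P_x^e(i)\,\eta_{ij}\,Q_y^e(j).$$

If $a_x$ and $a_y$ are nonzero, then (7) gives $R=z_yS$ and (8) gives $2S-1=z_xR$. Therefore

$$S(x,y)=\frac1{2-z_xz_y}=\sum_{d\ge0}\frac{z_x^dz_y^d}{2^{d+1}}. \tag{9}$$

The first identity in (6) implies $\sum_y\gamma_yS(x,y)=0$ for every $x$. Hence

$$0=\sum_{x,y}\gamma_x\gamma_yS(x,y)=\sum_{d\ge0}2^{-d-1}\Big(\sum_x\gamma_xz_x^d\Big)^2.$$

Consider the finite signed measure on $[0,1]$ that puts mass $\gamma_x$ at $z_x$ for each $x$. We have shown that all its moments vanish. By the Weierstrass approximation theorem it is the zero measure, which is the first claim.

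For the second claim, take $N$ signals with $a_x\ne0$ and distinct values $z_x$. By (9) and the invertibility of Vandermonde matrices, their $N\times N$ matrix $S(x,y)$ is positive definite. By the definition of $S$, its rank is at most the number of rows with label $e$, and at most the number of such columns. ∎

*Proof of Proposition 2.* The upper bounds were proved after Lemma 5. Let $F$ be the set of premises of the instances encoded by working signals.

Suppose that a working signal has a conclusion $(e,z)$. It contributes a positive term to the sum in Lemma 7. Some other term must be negative, so $(e,z)$ is the premise of a working signal. Thus all conclusions of working signals lie in $F$.

The state $\omega_0$ appears in active play, and only actions with plain labels allow it. So some working signal encodes the start rule, and $F$ is closed. The bound on messages follows by summing the second claim of Lemma 7 over the ports. ∎

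### 4.5 Completing the Reduction

Without a filter, every posterior is a single state. The premise of an instance that it encodes has its number in $\{0,1/3,1/2,1\}$. But every closed set contains a fact with number $2^{-n}\in(0,1/4]$. By Proposition 2 and Lemma 3,

$$V_1^0=\tfrac{24}{25}-2\lambda,\qquad V_r^0=-\lambda.$$

If the machine rejects $n$, no closed set exists. Proposition 2 then gives $V_t=V_t^0$ for $t\in\{1,r\}$.

If the machine accepts $n$, Lemmas 1 and 4 give a finite design with utilities $24/25$ and $0$. Each exceeds the unfiltered value by at least $\lambda$.

Apply the construction to the machine $U$, and replace every utility $u$ by $(u+2)/14$. We obtain games $\Gamma_n$, computable from $n$, with the same states, actions and prior and with utilities in $[0,1]$. Let $w_t$ be the rescaled value of $V_t^0$, and let $c=\lambda/14$. An algorithm that distinguished (a) from (b) would separate the inputs that $U$ rejects from those that it accepts, which is impossible.

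The designs that attain the values above are finite, so the argument also applies if only finite designs are allowed. This proves Theorem 1. ∎

**Remark.** The theorem does not depend on incredible threats by the receiver. Add a state of probability $1/2$ in which all utilities are constant. In Lemmas 3 and 4, reveal this state to the senders, restrict the message set to the messages used, and let both senders randomize over all of them in the new state. Every pair then occurs, so the receiver best responds everywhere. Conversely, conditioning any design on the old states gives a design for the old game. Theorem 1 therefore also holds for perfect Bayesian equilibria, with $c$ halved.

## 5 Proof of Theorem 2

Suppose that $U$ accepts $n$. By Lemma 4 and Proposition 2, $\Gamma_n$ has a finite design that is optimal for both sender 1 and the receiver. Every near-optimal design satisfies the hypothesis of Proposition 2. By Lemma 1, it therefore uses at least $T(n)$ signals and at least $T(n)$ messages of each sender.

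No computable function $B$ satisfies $T(n)\le B(n)$ for all accepted $n$. Indeed, a halting run never repeats a configuration, so running $U$ for $B(n)$ steps would decide the set of accepted inputs. This proves (a). It also proves (b), since the number of signals that such an algorithm outputs on $\Gamma_n$ would be a computable bound of this kind.

For (c), apply the construction to a machine that increments a counter forever. It does not reject, so Lemma 4 attains the upper bounds of Proposition 2, and these exceed $V_t^0$. Since $T(n)=\infty$, every closed set is infinite. By Proposition 2, every design that gives $t$ more than $V_t^0$ uses infinitely many signals and infinitely many messages of each sender. ∎

## 6 Proof of Proposition 1

**Three or more senders.** In any design, the joint distribution $\pi$ of the state and the action has marginal $p$ and satisfies

$$\sum_\omega\pi(\omega,a)\big(u_r(\omega,a)-u_r(\omega,a')\big)\ge0\qquad\text{for all }a,a'\in A.$$

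Conversely, given such a $\pi$, let the filter announce the action, let every sender repeat it, and let the receiver follow the majority, as in [1]. No single sender can change the outcome, and the receiver best responds. An optimal design is therefore given by the linear program of Bayesian persuasion [9].

**Two senders and a given finite $M$.** The joint distribution of the state and the messages is an average of the distributions $\mu_x\otimes P_x\otimes Q_x$. By Carathéodory's theorem, it is an average of at most $|\Omega||M|^2$ of them. Keeping only those signals, with their new weights, preserves the equilibrium and all utilities.

**One sender.** As in [11], replace the signal by the message that the sender would have sent. Truthful reporting is then optimal, because each message was optimal on every signal that sent it. Apply Carathéodory's theorem to the pairs formed by a posterior and the conditional utility of $t$. This leaves at most $|\Omega|+1$ signals and messages.

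In the last two cases, the statement $V_t>w$ is thus an existential sentence over the reals that can be computed from the input. Such sentences are decidable [14]. ∎

## 7 Conclusion

With two equally informed senders and unrestricted messages, no algorithm can determine whether garbling helps, approximate the optimal utility within a certain constant, or always produce a near-optimal filter. Any general algorithm for this problem must restrict the games or the messages.

Our construction uses many actions and exact ties in the receiver's utility, and its gap is small. Three questions remain open. How few actions suffice for undecidability, and in particular, is the sender's problem tractable with two actions? Is the optimal utility computable for generic utilities? Does undecidability persist if the filter may give different signals to the two senders?

## References

[1] I. Arieli, I. Geffner and M. Tennenholtz. Optimal information design in sender-receiver cheap talk interactions. *TARK*, 2025. arXiv:2401.03671.

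[2] I. Arieli, I. Geffner and M. Tennenholtz. Mediated cheap talk design. *AAAI*, 2023. arXiv:2211.14670.

[3] Y. Babichenko, I. Talgam-Cohen, H. Xu and K. Zabarnyi. Algorithmic cheap talk. arXiv:2311.09011.

[4] M. Battaglini. Multiple referrals and multidimensional cheap talk. *Econometrica* 70, 2002.

[5] H. Bester and R. Strausz. Imperfect commitment and the revelation principle: the multi-agent case. *Economics Letters* 69, 2000.

[6] V. Crawford and J. Sobel. Strategic information transmission. *Econometrica* 50, 1982.

[7] P. Fischer and P. Stocken. Imperfect information and credible communication. *Journal of Accounting Research* 39, 2001.

[8] M. Ivanov. Informational control and organizational design. *Journal of Economic Theory* 145, 2010.

[9] E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review* 101, 2011.

[10] V. Krishna and J. Morgan. A model of expertise. *Quarterly Journal of Economics* 116, 2001.

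[11] Q. Lyu and W. Suen. Information design in cheap talk. arXiv:2207.04929.

[12] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[13] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[14] A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

[15] M. Ummels and D. Wojtczak. The complexity of Nash equilibria in stochastic multiplayer games. *Logical Methods in Computer Science* 7(3), 2011.
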